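# The Price of Sketching Sketches: Near-Tight One-Pass Bounds for $\ell_1$-Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of at most $m$ pairs from $[n]^2$ defines a joint distribution. Indyk and McGregor approximated its $\ell_1$ distance from the product of its marginals within a factor $O(\log n)$, using a constant number of counters that form a "sketch of sketches." We show that this factor is optimal for one-pass algorithms with $O(\log m)$ bits, and we nearly determine the whole trade-off.

Let $m\ge n$, $1\le\alpha\le\log n$ and $\lambda=(\log n)/\alpha$. Every one-pass $\alpha$-approximation needs $\Omega(\lambda\log m/\log 2\lambda)$ bits, even with no deletions and free random bits. For $\alpha$ bounded away from 1, $O(\lambda\log 2\lambda\cdot\log m)$ bits suffice. Measuring independence is therefore strictly harder than estimating an $\ell_1$ norm.

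The proof extracts a sketch of sketches from an arbitrary algorithm and then bounds what any decoder can learn from it. For $2\le k\le\log n$ variables, the second step also shows that a Kronecker-product sketch needs $(\Omega(\log n/\log\log n))^{k-1}$ rows to achieve a constant factor on all distributions.

## 1 Introduction

Indyk and McGregor [11] began the study of independence in data streams. A stream of at most $m$ pairs $(i,j)\in[n]^2$ has an empirical distribution $r$, and we want its distance from the product $s$ of its marginals. We assume $m\ge n$ throughout.

For the $\ell_2$ distance, $O(\epsilon^{-2}\log m)$ bits give a $(1+\epsilon)$-approximation [11]. The same space suffices for the $\ell_1$ norm of an explicitly streamed vector [13]. The $\ell_1$ distance $|r-s|$ has behaved differently. The small-space algorithm of [11] loses a factor $O(\log n)$, and later algorithms remove this loss at the cost of many logarithmic factors in space [4, 5, 15]. As far as we know, no lower bound has separated the problem from norm estimation. We show that a logarithm must be paid, in either accuracy or space.

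**Sketches of Sketches:** The matrix $s$ is not a linear function of the stream, so a general linear sketch of it is hard to maintain. The solution in [11] is to keep measurements $x^{T}(r-s)y$, because $x^Tsy$ is the product of one measurement of each marginal. The factor $\log n$ arises from multiplying the heavy-tailed entries of $x$ and $y$. One might hope to avoid it with other vectors, a better decoder, or an algorithm that is not a sketch at all. We rule out all three.

**Our Results and Techniques:** Let $\lambda=(\log n)/\alpha$. The streaming results concern one pass over an insertion-only stream.

1. For $1\le\alpha\le\log n$, an $\alpha$-approximation of $|r-s|$ requires $\Omega(\lambda\log m/\log2\lambda)$ bits (Theorem 4.3). In particular, $O(\log m)$ bits force $\alpha=\Omega(\log n)$.

2. For fixed $\epsilon>0$ and $1+\epsilon\le\alpha\le\log n$, there is an $\alpha$-approximation in $O(\lambda\log2\lambda\cdot\log m)$ bits (Theorem 5.1). So for every constant $\alpha>1$ the space complexity is $\log n\log m$, up to a factor $O(\log\log n)$ in each direction.

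3. For $n^{-c}\le\epsilon\le1$, where $c>0$ is an absolute constant, a $(1+\epsilon)$-approximation requires
$$\Omega\left(\frac{\epsilon^{-2}\log n\log m}{\log(\epsilon^{-1}\log n)}\right)$$
bits (Theorem 4.3).

4. For $2\le k\le\log n$ variables, a Kronecker-product sketch that $\alpha$-approximates $|r-s|$ for every distribution $r$ has at least $\alpha^{-1}(c\log n/\log\log n)^{k-1}$ rows, whatever the decoder (Theorem 4.4). This bound concerns only sketches of that form.

The streaming lower bounds have two steps. First, an $S$-bit algorithm for polynomially long streams yields a sketch of sketches with $O(S/\log m)$ measurements (Theorem 3.1). To see why, add a huge random rank-one matrix to the input. A measurement is drowned out unless it nearly annihilates a random vector. In a low-dimensional space of matrices, only those of nearly low rank can do so.

Second, we hide a random box in heavy-tailed noise. The noise spends its mass on about $\log n$ scales, while the box has about $\log^2n$ possible shapes. In effect, each measurement of a sketch of sketches is sensitive to few shapes. With a constant number of measurements, the box can be $\Omega(\log n)$ times heavier than the noise and remain invisible.

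**Related Work:** Braverman and Ostrovsky [4] gave the first $(1+\epsilon)$-approximation in polylogarithmic space. Braverman, Roytman and Vorsanger [5] reduced the space to $O(\epsilon^{-7}\log^{12}n\log^2(nm/\epsilon))$. For $k$ variables, Li, Woodruff and Yasuda [15] constructed a Kronecker-product sketch with $2^{O(k^2)}(k\epsilon^{-1}\log n)^{O(k)}$ rows. Our fourth result shows that the exponent of $\log n$ in such a construction must be linear in $k$.

The closest earlier lower bound is also in [15]. If $S_1$ has $D$ rows, then the particular estimate $|S_1A|$ of $|A|$ has distortion $\Omega(\log n/\log D)$. That result does not cover other decoders, such as the median in [11], or general streaming algorithms. Its proof uses Cauchy matrices, and our noise is of the same kind. Meyer, Swartworth and Woodruff [16] prove exponential lower bounds for Kronecker measurements in $\ell_2$ estimation, under a conditioning assumption.

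Reductions from streaming algorithms to linear sketches were given by Li, Nguyen and Woodruff [14] and by Hosseini, Lovett and Yaroslavtsev [9]. We borrow from [9] the idea of conditioning on the memory states after many independent blocks. Jiang, Liu and Yu [12] handle turnstile streams of polynomial length and save a logarithmic factor in the number of rows for smooth problems. Yang [17] uses their result to prove bit lower bounds for Schatten norms. Our Lemma 3.1 is a reduction of this type, proved directly in the insertion-only form that we need. The new part of Section 3 is that the sketch must factor through small sketches of the two coordinates.

Our algorithms combine the measurements of [10, 11] with the idea behind precision sampling [2, 3].

## 2 Preliminaries

**Notation:** As in [11], $|x|$ is the $\ell_1$ norm and $\|x\|$ is the $\ell_2$ norm. Both are entrywise for matrices and tensors. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, $\operatorname{avg}$ for the average of a function over its domain, and $\mathrm{TV}$ for total variation distance. The logarithm $\log$ is to base 2. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$.

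A stream with frequency matrix $f$ has $r=f/|f|$, marginals $p=r\mathbf 1$ and $q=r^T\mathbf 1$, and $s=pq^T$. An *$\alpha$-approximation* outputs a value in $[\,|r-s|,\ \alpha|r-s|\,]$ with probability at least $2/3$ on every nonempty stream of length at most $m$. In our lower bounds, an $S$-bit algorithm has $2^S$ states, arbitrary transitions, and free access to a random string. In our upper bounds, stored random bits count as space.

**DEFINITION 2.1.** *A* sketch of size $d$ *is a linear map $\Phi(A)=(\langle M_1,A\rangle,\dots,\langle M_d,A\rangle)$ on real tensors indexed by $[n]^k$. It has* widths $D_1,\dots,D_k\ge1$ *if all $M_h$ lie in $U_1\otimes\dots\otimes U_k$ for some subspaces $U_j\subseteq\mathbb R^n$ with $\dim U_j\le D_j$.*

*An* $\alpha$-estimator *is a random sketch together with a randomized decoder that knows the sketch's random choices. For every $A$ with $|A|\le n^{k-1}$, the decoder must map $\Phi(A)$ into $[\,|A|-1/n,\ \alpha(|A|+1/n)\,]$ with probability at least $3/5$.*

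A sketch with these widths is a linear function of $(S_1\otimes\dots\otimes S_k)A$, where $S_j$ has $D_j$ rows. For constant failure probability, the $\ell_1$ sketch of [11] has constant size and widths.

**Lower-Bounds:** To refute an estimator, we give two random tensors with separated norms whose images under every fixed sketch are close in total variation. We use two facts about Gaussians. For $\Sigma\succ0$, $\Gamma\succeq0$ and $\eta\ge0$,

$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(x,\Sigma)\big)\le\|\Sigma^{-1/2}x\|,\tag{2.1}$$

$$\mathrm{TV}\big(\mathcal N(0,\Sigma+\Gamma),\mathcal N(0,\Sigma+(1+\eta)\Gamma)\big)^2\le\eta^2\operatorname{tr}\big((\Sigma+\Gamma)^{-1}\Gamma\big).\tag{2.2}$$

Both follow from Pinsker's inequality. For (2.2), the eigenvalues $\mu_i$ of $(\Sigma+\Gamma)^{-1}\Gamma$ lie in $[0,1]$. The relative entropy is therefore $\frac12\sum_i(\eta\mu_i-\ln(1+\eta\mu_i))\le\frac{\eta^2}4\sum_i\mu_i$.

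We also need a standard smoothed central limit theorem.

**LEMMA 2.1.** *Let $X$ be a sum of independent random vectors $X_i$, let $G$ be Gaussian with the same mean and covariance, and let $z$ be an independent standard Gaussian vector. For $\tau>0$,*
$$\mathrm{TV}(X+\tau z,G+\tau z)\le C\tau^{-3}\sum_iE\|X_i-EX_i\|^3.$$

*Proof.* Assume that the $X_i$ are centered. For a measurable set $\Omega$, put $\phi(x)=\Pr[x+\tau z\in\Omega]$. Differentiating the Gaussian density bounds the third derivative of $\phi$ in direction $h$ by $C\|h\|^3/\tau^3$.

Following Lindeberg, replace the $X_i$ one at a time by centered Gaussians $G_i$ with the same covariances. The Taylor terms of order at most two cancel. So each replacement changes $E\phi$ by at most $C\tau^{-3}(E\|X_i\|^3+E\|G_i\|^3)$. Finally, $E\|G_i\|^3\le3(E\|G_i\|^2)^{3/2}\le3E\|X_i\|^3$. ∎

## 3 From Streaming Algorithms to Sketches of Sketches

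In this section $m\ge n^{1000}$, and $\mathcal A$ is a one-pass $S$-bit algorithm for streams over $[n]^2$. We make no attempt to optimize exponents. Set
$$\Lambda=\lfloor m^{1/40}\rfloor\ge n^{25},\qquad t=\Lambda^{18},\qquad\rho=\Lambda^7.$$

**3.1 Linearizing the memory:** We give $\mathcal A$ many random blocks of pairs. A final block then steers the frequency matrix to a chosen target. Over the random blocks, the algorithm can keep precise track of only $O(S/\log m)$ directions.

**LEMMA 3.1.** *There are a random variable $\pi$, a subspace $V=V(\pi)\subseteq\mathbb R^{n\times n}$ of dimension at most $CS/\log m$, and a randomized procedure $\mathrm{Sim}$ with the following property.*

*Let $P$ be the orthogonal projection onto $V$. Let $T$ be any matrix with entries at least $\Lambda^{13}$, and let $\|Z_0\|\le n^{21}$. Put $Z=Z_0+n^{-4}z$, where $z$ is an independent standard Gaussian matrix. Then $\mathrm{Sim}(\pi,T,PZ)$ is within total variation $0.01+o(1)$ of the output of $\mathcal A$ on a certain random stream. This stream is independent of the random string of $\mathcal A$, and with probability $1-o(1)$ its frequency matrix satisfies*
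$$\left|\frac f{t\rho}-T-Z_0\right|\le2n^{-2}.\tag{3.1}$$

*Proof.* Let $g_1,\dots,g_t$ be independent standard Gaussian matrices, and let $X=\sum_ig_i$. For $i\le t$, block $i$ of the stream has frequency matrix $\lfloor t(\Lambda J+g_i)\rfloor$. The final block has frequency matrix
$$\lfloor t(\rho T+\rho Z-X-t\Lambda J)\rfloor.$$
Floors are entrywise, negative entries are replaced by zero, and each block lists its pairs in lexicographic order.

With probability $1-o(1)$, all entries of $Z$ and of the $g_i$ have magnitude at most $\Lambda$. Since the entries of $\rho T$ are at least $\Lambda^{20}$, no negative entry then occurs. Before rounding, the blocks sum to $t\rho(T+Z)$. Rounding changes each entry of the sum by at most $t+1$. Also, $|z|\le n^2$ with probability $1-o(1)$. This gives (3.1).

*The subspace.* Let $\pi$ consist of the random string of $\mathcal A$ and its states $\pi_1,\dots,\pi_t$ after the first $t$ blocks. Let $\Omega_i$ be the set of values of $g_i$ that take state $\pi_{i-1}$ to state $\pi_i$ under this string. Given $\pi$, the $g_i$ are independent, and $g_i$ has the standard Gaussian measure $\gamma$ conditioned on $\Omega_i$. Let $\Sigma_i\succ0$ be its covariance as a vector in $\mathbb R^{n^2}$, and let $\bar\Sigma=\frac1t\sum_i\Sigma_i$.

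Consider the convex function $\psi(\Sigma)=\operatorname{tr}\Sigma-n^2-\ln\det\Sigma$. The conditional law of $g_i$ has relative entropy $\ln(1/\gamma(\Omega_i))$ with respect to $\gamma$. Gaussians maximize differential entropy for a given covariance, so
$$\psi(\Sigma_i)\le2\ln(1/\gamma(\Omega_i)).$$
The expectation of $\ln(1/\gamma(\Omega_i))$ is the entropy of $\pi_i$ given $\pi_{i-1}$ and the random string, which is at most $S$. By convexity, $E\psi(\bar\Sigma)\le2S$.

Let $V$ be spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue at most $\Lambda^{-2}$. Every eigenvalue $\mu$ contributes $\mu-1-\ln\mu\ge0$ to $\psi$, and each of these small ones contributes at least $\ln\Lambda$. Hence $\dim V\le200S/\ln\Lambda$ with probability at least $0.99$. Otherwise we redefine $V=\{0\}$ and charge the event to the error.

*The simulation.* The output of $\mathcal A$ is a function of $\pi$, $T$ and $\rho Z-X$. Given $\pi$, let $G$ be an independent Gaussian with mean $E[X\mid\pi]$ and covariance $t\bar\Sigma$. The procedure $\mathrm{Sim}$ evaluates the same function at $\pi$, $T$ and $\rho PZ-G$.

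We first replace $X$ by $G$. Apply Lemma 2.1 given $\pi$, with $\tau=\rho n^{-4}$, and average over $\pi$. Since $E\|g_i-E[g_i\mid\pi]\|^3\le8E\|g_i\|^3\le Cn^3$, the cost is at most
$$Ctn^3/\tau^3=Cn^{15}\Lambda^{-3}=o(1).$$
We then replace $Z$ by $PZ$. The difference lies in $V^\perp$, where the eigenvalues of $t\bar\Sigma$ exceed $t\Lambda^{-2}$. By (2.1), the cost is at most $\rho\Lambda t^{-1/2}E\|Z\|=E\|Z\|/\Lambda=o(1)$. ∎

**3.2 Narrowing the sketch:** A small space of operators in which every vector is annihilated by some nonzero member must contain an operator of low rank [1, 6]. We need a robust relative of this algebraic fact.

**LEMMA 3.2.** *Let $V\subseteq\mathbb R^{n\times n}$ have dimension $d\ge1$, and let $v\sim\mathcal N(n\mathbf 1,I)$. With probability $1-o(1)$, every $M\in V$ with $\|M\|=1$ and $\|Mv\|\le n^{-16}$ is within $2n^{-8}$, in operator norm, of a matrix of rank less than $3d$.*

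*Proof.* We may assume $3d\le n$. Take an $n^{-18}$-net of the unit sphere of $V$ with at most $(3n^{18})^d$ points. Suppose that a net point $M'$ has $3d$ singular values that are at least $n^{-8}$. The event $\|M'v\|\le2n^{-16}$ confines $3d$ independent unit-variance Gaussians to $[-2n^{-8},2n^{-8}]$. Its probability is therefore at most $(2n^{-8})^{3d}$. The union of these events has probability at most $(24n^{-6})^d=o(1)$.

Suppose that none of them occurs and that $\|v\|\le n^2$, which also holds with probability $1-o(1)$. For $M$ as in the statement, the nearest net point satisfies $\|M'v\|\le2n^{-16}$. So $M'$ is within $n^{-8}$ of a matrix of rank less than $3d$, and the claim follows. ∎

**THEOREM 3.1.** *Let $n$ be even and $m\ge n^{1000}$. If there is a one-pass $S$-bit $\alpha$-approximation of $|r-s|$, then there is an $\alpha$-estimator for $(n/2)\times(n/2)$ matrices with size $d\le CS/\log m$ and both widths $\max(1,3d^2)$.*

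*Proof.* We first estimate $|A|$ for $n\times n$ matrices $A$ with $|A|\le n$ and with all row and column sums zero. Draw $v\sim\mathcal N(n\mathbf 1,I)$ and $a\sim\mathcal N(0,I)$ independently, and apply Lemma 3.1 to
$$T=\Lambda^{13}\mathbf 1v^T,\qquad Z_0=A+n^{18}av^T.$$
With probability $1-o(1)$, we have $v_j\in[n/2,2n]$ for all $j$ and $\|a\|\le2\sqrt n$. The hypotheses of the lemma then hold. Under (3.1), the stream has length at most $3n^3\Lambda^{38}\le m$.

*The output approximates $|A|$.* For a nonzero nonnegative matrix $f$, define
$$\Delta(f)=f-\frac{(f\mathbf 1)(\mathbf 1^Tf)}{|f|}=|f|(r-s).$$
This map is homogeneous of degree one. Its derivative in direction $h$ is $h-(h\mathbf 1)q^T-p(\mathbf 1^Th)+(\mathbf 1^Th\mathbf 1)pq^T$, so it is 4-Lipschitz in $\ell_1$.

The positive matrix $T+Z_0$ is a rank-one matrix plus $A$, and $A$ has zero marginals. Hence $\Delta(T+Z_0)=A$. By (3.1),
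$$\frac{|f|}{t\rho}\,|r-s|=|A|\pm8n^{-2},\qquad\frac{|f|}{t\rho}=(1\pm n^{-3})\Lambda^{13}n|v|.$$
Therefore $\Lambda^{13}n|v|\cdot\mathrm{Sim}(\pi,T,PZ)$ lies in $[\,|A|-1/n,\ \alpha(|A|+1/n)\,]$ with probability at least $2/3-0.01-o(1)$.

*A narrow sketch suffices to sample $PZ$.* The decoder will know $\pi$ and $v$. Choose an orthonormal basis $M_1,M_2,\dots$ of $V$ that diagonalizes the quadratic form $M\mapsto\|Mv\|^2$. The vectors $M_hv$ are then mutually orthogonal. Given $\pi$ and $v$, the coordinates
$$\langle M_h,Z\rangle=\langle M_h,A\rangle+n^{18}a^TM_hv+n^{-4}\langle M_h,z\rangle$$
of $PZ$ are independent Gaussians. Their means are $\langle M_h,A\rangle$, and their variances $n^{36}\|M_hv\|^2+n^{-8}$ are known to the decoder.

Call $h$ *loud* if $\|M_hv\|>n^{-16}$, and put $M_h'=0$ in that case. For the other $h$, let $M'_h$ be the low-rank approximation from Lemma 3.2. The lemma applies because $v$ is independent of $V$. If its conclusion fails, we use the zero sketch.

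Our sketch consists of the numbers $\langle M'_h,A\rangle$. The columns of all the $M_h'$ together span at most $3(\dim V)^2$ dimensions, and so do the rows. The decoder samples the Gaussians above with means $\langle M'_h,A\rangle$, runs $\mathrm{Sim}$, and rescales.

A loud coordinate has variance at least $n^4$. For any other coordinate, the mean moves by at most $2n^{-8}|A|\le2n^{-7}$. By (2.1), the squared total variation error is at most
$$n^{-4}\sum_{h\text{ loud}}\langle M_h,A\rangle^2+n^2\cdot\frac{4n^{-14}}{n^{-8}}\le n^{-2}+4n^{-4}.$$
The decoder thus succeeds with probability at least $3/5$.

*General matrices.* Let $\Xi=\frac12\binom{I}{-I}$, of size $n\times(n/2)$. For any $(n/2)\times(n/2)$ matrix $A'$, the matrix $A=\Xi A'\Xi^T$ has zero marginals and $|A|=|A'|$. A sketch of $A$ is a sketch of $A'$ with the same size and widths. ∎

## 4 Lower-Bounds for $\ell_1$-Independence

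**4.1 A box hidden in noise:** Let $2\le k\le n^{1/4}$, $N=n^k$ and $L=\lfloor(\log n)/8\rfloor$. We use two independent random tensors on $[n]^k$.

The *noise* $W$ has entries $W_e=\omega_eg_e/N$. All these variables are independent, $g_e$ is standard Gaussian, and $\Pr[\omega_e\ge x]=1/x$ for $x\ge1$.

A *random side* is a sequence of $b$ independent uniform elements of $[n]$, where $\log b$ is uniform in $\{L+1,\dots,2L\}$. Take independent random sides $I_1,\dots,I_k$ with lengths $b_1,\dots,b_k$. The *box* $B$ starts at zero. For each position of $I_1\times\dots\times I_k$, we add an independent standard Gaussian, divided by $b_1\cdots b_k$, to the corresponding entry. Sums over sides always count multiplicity.

With probability at least $0.995$, no $\omega_e$ exceeds $200N$. Also, $E\min(\omega_e,200N)=1+\ln(200N)$. Markov's inequality gives
$$\Pr[\,|W|\le CkL\,]\ge0.99.\tag{4.1}$$
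The probability that some side contains a repetition is at most $kn^{-1/2}=o(1)$. Without repetitions, $|B|$ is the average of at least $n^{1/4}$ independent absolute values of Gaussians. Chebyshev's inequality gives
$$\Pr\big[\,|B|=\sqrt{2/\pi}\pm n^{-1/10}\,\big]=1-o(1).\tag{4.2}$$

Now fix a sketch $\Phi$ of size $d$ and widths $D_1,\dots,D_k$. Deleting redundant rows, we may assume that its rows are linearly independent. Let $w_e$ be its column indexed by $e\in[n]^k$. Given $\omega$, the vector $\Phi(W)$ is a centered Gaussian with covariance
$$\Sigma=N^{-2}\sum_e\omega_e^2w_ew_e^T.$$
Define $F(e)=\|\Sigma^{-1/2}w_e\|$. This measures how visible a unit change to entry $e$ is through the noise.

**LEMMA 4.1.** $E[\operatorname{avg}F]\le2d$.

*Proof.* Let $\Sigma_{-e}$ be $\Sigma$ without the term for $e$. Put $\kappa_e^2=N^{-2}w_e^T\Sigma_{-e}^{-1}w_e$, with $\kappa_e=\infty$ if $\Sigma_{-e}$ is singular. By the Sherman–Morrison formula, read as a limit when $\kappa_e=\infty$,
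$$\frac{F(e)^2}{N^2}=\frac{\kappa_e^2}{1+\omega_e^2\kappa_e^2}\le\min(1,\kappa_e)^2.$$
The leverage scores $\nu_e=\omega_e^2F(e)^2/N^2$ sum to the rank of $\Sigma$, which is at most $d$. We have $\nu_e\ge1/2$ whenever $\omega_e\kappa_e\ge1$. Since $\kappa_e$ is independent of $\omega_e$,
$$E\nu_e\ge\tfrac12E\min(1,\kappa_e)\ge\frac{EF(e)}{2N}.$$
Summing over $e$ proves the lemma. ∎

**4.2 Large approximation factors:** For a subspace $U\subseteq\mathbb R^n$, call $\phi:[n]\to[0,\infty)$ *$U$-Euclidean* if $\phi^2$ is a finite sum of squares of members of $U$. Each coordinate of the map $e\mapsto\Sigma^{-1/2}w_e$ lies in $U_1\otimes\dots\otimes U_k$. So $F$ is $U_j$-Euclidean in its $j$th argument when the other arguments are fixed. This is our only use of the widths.

The next lemma shows that each random side lowers visibility by a factor of about $L$. Write $\|\phi_I\|^2=\sum_{i\in I}\phi(i)^2$.

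**LEMMA 4.2.** *Let $\dim U\le D$, where $D\ge1$. Let $0<\delta<1$, and let $I$ be a random side with length $b$. There is an event $\mathcal E$ of probability at least $1-\delta$, determined by $I$ and fresh randomness, such that every $U$-Euclidean $\phi$ satisfies*
$$E\left[1_{\mathcal E}\frac{\|\phi_I\|}b\right]\le\frac{C\log(2D/\delta)}L\operatorname{avg}\phi.$$

*Proof.* Let $K=\lceil2D/\delta\rceil$. Given $b$, draw a second sequence $I'$ of $Kb$ independent uniform elements. Let $\mathcal E$ be the event that $\|u_I\|\le\|u_{I'}\|$ for all $u\in U$.

We bound its probability by an exchangeability argument, as used for row sampling in [7]. Split $I'$ into $K$ blocks of length $b$. In a fixed basis of $U$, let $G_0$ be the matrix of the form $\|u_I\|^2$, and let $G_1,\dots,G_K$ be the corresponding matrices for the blocks. Put $G=\sum_hG_h$, with pseudoinverse $G^+$.

The numbers $\operatorname{tr}(G^+G_h)$ are nonnegative, exchangeable, and sum to at most $D$. So $\operatorname{tr}(G^+G_0)\le1/2$ with probability at least $1-\delta$. In that case $G_0\preceq G/2$, which implies $\mathcal E$.

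On $\mathcal E$ we have $\|\phi_I\|=\min(\|\phi_I\|,\|\phi_{I'}\|)$. For $x>0$, define
$$\chi(x)=\operatorname{avg}\min(1,\phi^2/x^2),\qquad\text{so that}\qquad\int_0^\infty\chi(x)\,dx=2\operatorname{avg}\phi.$$
If $\|\phi_I\|>x$, then $\sum_{i\in I}\min(1,\phi(i)^2/x^2)\ge1$. Given $b$, this has probability at most $\min(1,b\chi(x))$. The same holds for $I'$ with $Kb$ in place of $b$. By conditional independence,
$$E\left[1_{\mathcal E}\frac{\|\phi_I\|}b\right]\le\frac1L\int_0^\infty\sum_b\frac{\min(1,b\chi(x))\min(1,Kb\chi(x))}b\,dx,$$
where $b$ ranges over powers of two.

Fix $x$. The terms with $b\chi>1$ form a geometric series with sum at most $2\chi$. So do the terms with $Kb\chi<1$. At most $1+\log K$ terms remain, and each equals $\chi$. The integral is therefore at most $2(5+\log K)\operatorname{avg}\phi$. ∎

**LEMMA 4.3.** *For every $\beta>0$,*
$$\mathrm{TV}\big(\Phi(W),\Phi(W+\beta B)\big)\le0.02+\frac{C\beta d}L\prod_{j<k}\frac{C\log(kD_j)}L.$$

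*Proof.* Fix $\omega$. Put $F_0=F$ and
$$F_j(i_{j+1},\dots,i_k)=\frac1{b_j}\Big(\sum_{i\in I_j}F_{j-1}(i,i_{j+1},\dots,i_k)^2\Big)^{1/2}.$$
Given the earlier sides, $F_{j-1}$ is $U_j$-Euclidean in its first argument. For $j<k$, Lemma 4.2 with $\delta=1/(100k)$ gives an event $\mathcal E_j$ such that
$$E[1_{\mathcal E_j}\operatorname{avg}F_j\mid\text{earlier choices}]\le\frac{C\log(kD_j)}L\operatorname{avg}F_{j-1}.$$
At the last step, $F_{k-1}$ is a single function on $[n]$. We apply the lemma to its span, with $D=1$ and $\delta=0.01$. The event $\mathcal E=\bigcap_j\mathcal E_j$ has probability at least $0.98$, and
$$E[1_{\mathcal E}F_k]\le\frac CL\prod_{j<k}\frac{C\log(kD_j)}L\cdot\operatorname{avg}F.$$

Given the sides, the mean square of $\|\Sigma^{-1/2}\Phi(B)\|$ is exactly $F_k^2$. By (2.1), the conditional total variation is at most $\beta F_k$. Use this bound on $\mathcal E$ and the bound 1 elsewhere. Then average over $\omega$ using Lemma 4.1. ∎

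**THEOREM 4.1.** *Let $2\le k\le n^{1/4}$ and $1\le\alpha\le n^{(k-1)/2}$. Every $\alpha$-estimator of size $d$ and widths $D_1,\dots,D_k$ satisfies*
$$\alpha d\ge\prod_{j<k}\frac{c\log n}{\log(kD_j)}.$$

*Proof.* Let $w=CkL$ be the bound in (4.1), and take $\beta=6\alpha w$. By (4.1) and (4.2), with probability at least $0.98$,
$$|W|\le w\qquad\text{and}\qquad2\alpha w\le|W+\beta B|\le7\alpha w\le n^{k-1}.$$
The ranges of correct outputs for these two inputs are disjoint. Thresholding the output therefore distinguishes the inputs with advantage at least $2(0.6)(0.98)-1>0.17$.

Lemma 4.3 holds for each realization of the sketch, so
$$0.15\le C\alpha dk\prod_{j<k}\frac{C\log(kD_j)}L.$$
The factor $Ck$ can be absorbed into the product, since $k\le2^{k-1}$. ∎

**4.3 Small errors:** Now let $k=2$. To obtain the factor $\epsilon^{-2}$, we bound the effective number of entries of the box that the sketch sees.

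**LEMMA 4.4.** *Let $H:[n]^2\to[0,\infty)$ have $\operatorname{avg}H\le\mu$. Suppose that every $H(\cdot,j)$ is $U$-Euclidean, where $\dim U\le D$ and $D,\mu\ge1$. There is an event $\mathcal E$ of probability at least $0.99$ such that*
$$E\Big[1_{\mathcal E}\sum_{e\in I_1\times I_2}\min\Big(1,\frac{H(e)^2}{(b_1b_2)^2}\Big)\Big]\le\frac{C\mu\log(2D\mu)}{L^2}.$$

*Proof.* Take an Auerbach basis of $U$ for the norm $u\mapsto\operatorname{avg}_i|u(i)|$. This is a basis of unit vectors whose coordinate functionals have norm one. Let $\zeta(i)$ be the sum of the absolute values of the basis vectors at $i$. Then $\operatorname{avg}\zeta\le D$, and $|u(i)|\le\zeta(i)\operatorname{avg}_{i'}|u(i')|$ for all $u\in U$.

Put $h_j=\operatorname{avg}H(\cdot,j)$. We claim that
$$H(i,j)\le\zeta(i)h_j.\tag{4.3}$$
Indeed, $H(\cdot,j)$ is the Euclidean norm of a vector of functions in $U$. Take the inner product of this vector with its own direction at $i$, and apply the preceding inequality.

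Say that $(b_1,b_2)$ is *admissible* for $(i,j)$ if $b_1\ge\zeta(i)/(200D)$ and $b_2\ge h_j/(200\mu)$. Let $\mathcal E$ be the event that the side lengths are admissible for every entry of $I_1\times I_2$. By Markov's inequality and a union bound over each side, $\Pr[\mathcal E]\ge0.99$.

Fix an entry with $h=H(i,j)>0$, and put $Q=40000D\mu$. By (4.3), its two lower bounds on $b_1$ and $b_2$ have product at least $h/Q$. So at most $1+\log Q+|\log(x/h)|$ admissible pairs have $b_1b_2=x$. Each pair has probability $L^{-2}$. Given the pair, the entry occurs $x/n^2$ times in expectation. Summing over powers of two $x$, the entry contributes at most
$$\frac1{n^2L^2}\sum_x\min(x,h^2/x)\big(1+\log Q+|\log(x/h)|\big)\le\frac{Ch\log Q}{n^2L^2}.$$
Summing over the entries proves the lemma. ∎

**THEOREM 4.2.** *There is a constant $\epsilon_0>0$ such that, for $n^{-1/10}\le\epsilon\le\epsilon_0$, every $(1+\epsilon)$-estimator for $n\times n$ matrices with size $d$ and widths at most $D$ satisfies*
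$$d\log(2dD\log n)\ge c\epsilon^{-2}\log n.$$

*Proof.* Theorem 4.1 gives $d\ge1$. We truncate the noise so that its norm is concentrated. Let $\tau=\epsilon^2NL$. Define $W'$ and $\Sigma'$ like $W$ and $\Sigma$, with $\min(\omega_e,\tau)$ in place of $\omega_e$. The number $R$ of truncated entries has expectation $1/(\epsilon^2L)$. For $\theta\in[1,2]$, let
$$A_\theta=W'/L+\theta B.$$

The variable $|W'|/L$ has mean $\mu_0\le(1+\ln\tau)/L=O(1)$ and variance at most $2\tau/(NL^2)=2\epsilon^2/L$. The expected part of it that lies on the box is $O(n^{-3/2})$. Together with (4.2), this shows that
$$|A_\theta|=\mu_0+\theta\sqrt{2/\pi}\pm3\epsilon$$
with probability $1-o(1)$. Take $\theta=1+C_1\epsilon$ for a sufficiently large constant $C_1$, and set $\epsilon_0=1/C_1$. The estimator then distinguishes $A_1$ from $A_\theta$ with advantage at least $0.19$.

Fix the sketch, $\omega$ and the sides. Then $\Phi(A_\theta)$ is a centered Gaussian with covariance $\Sigma'/L^2+\theta^2\Gamma$, where
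$$\Gamma=(b_1b_2)^{-2}\sum_{e\in I_1\times I_2}w_ew_e^T.$$
The matrix
$$\Gamma^{1/2}\big[(\Sigma'/L^2+\Gamma)^{-1}-(\Sigma/L^2+\Gamma)^{-1}\big]\Gamma^{1/2}$$
has rank at most $R$ and eigenvalues at most 1. Consequently,
$$\operatorname{tr}\big((\Sigma'/L^2+\Gamma)^{-1}\Gamma\big)\le R+\sum_{e\in I_1\times I_2}\frac{w_e^T(\Sigma/L^2+\Gamma)^{-1}w_e}{(b_1b_2)^2}\le R+\sum_{e\in I_1\times I_2}\min\Big(1,\frac{L^2F(e)^2}{(b_1b_2)^2}\Big).$$

By Lemma 4.1, $\operatorname{avg}F\le200d$ with probability at least $0.99$. On that event, apply Lemma 4.4 to $H=LF$ with $\mu=200dL$. Now use (2.2) with $\eta=\theta^2-1\le3C_1\epsilon$, followed by Jensen's inequality. This gives
$$0.19\le0.02+3C_1\epsilon\left(\frac1{\epsilon^2L}+\frac{Cd\log(2dDL)}L\right)^{1/2}.$$
The first term in the parentheses contributes $o(1)$, and the theorem follows. ∎

**4.4 Consequences for independence:** We now combine the bounds for estimators with Section 3.

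**THEOREM 4.3.** *Let $m\ge n$, and consider one-pass algorithms on insertion-only streams of at most $m$ pairs from $[n]^2$.*

*(a) For $1\le\alpha\le\log n$ and $\lambda=(\log n)/\alpha$, every $\alpha$-approximation of $|r-s|$ uses $\Omega(\lambda\log m/\log2\lambda)$ bits.*

*(b) For $n^{-1/20000}\le\epsilon\le1$, every $(1+\epsilon)$-approximation of $|r-s|$ uses $\Omega(\epsilon^{-2}\log n\log m/\log(\epsilon^{-1}\log n))$ bits.*

*Proof.* Restrict the algorithm to the alphabet $[2n_1]$, where $n_1=\lfloor\min(n,m^{1/1000})/2\rfloor\ge n^{1/2000}$. Theorem 3.1 gives an estimator for $n_1\times n_1$ matrices with size $d\le CS/\log m$ and widths $\max(1,3d^2)$.

For (a), Theorem 4.1 gives $d\ge1$ and $d\log2d\ge c\lambda$. Hence $d=\Omega(\lambda/\log2\lambda)$.

For (b) with $\epsilon\le\epsilon_0$, Theorem 4.2 gives $d\log(2d\log n)\ge c\epsilon^{-2}\log n$. Hence $d=\Omega(\epsilon^{-2}\log n/\log(\epsilon^{-1}\log n))$. For $\epsilon>\epsilon_0$, use (a) with $\alpha=2$. ∎

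For a distribution $r$ on $[n]^k$, let $s$ be the product of its $k$ marginals.

**THEOREM 4.4.** *Let $2\le k\le\log n$, and let $\Phi$ be a random sketch of size $d\ge1$. Suppose that, for every probability distribution $r$ on $[n]^k$, a decoder given $\Phi(r)$ and all $k$ marginals outputs a value in $[\,|r-s|,\ \alpha|r-s|\,]$ with probability at least $2/3$.*

*(a) If $\Phi=S_1\otimes\dots\otimes S_k$, where each $S_j$ has a fixed number of rows, then $\alpha d\ge(c\log n/\log\log n)^{k-1}$.*

*(b) If every row of $\Phi$ is a rank-one tensor, then $\alpha d\ge(c\log n/(k\log\log n))^{k-1}$.*

*Proof.* We may assume that $n$ is even and that $\alpha,d\le(\log n)^{k-1}$. Given a tensor $A$ on $[n/2]^k$ with $|A|\le(n/2)^{k-1}$, let $r$ be the uniform distribution plus $n^{-2k}\Xi^{\otimes k}A$. Here $\Xi$ is the matrix from the proof of Theorem 3.1.

Then $r$ is a distribution with uniform marginals, and $|r-s|=n^{-2k}|A|$. We obtain an $\alpha$-estimator with the size and widths of $\Phi$, so Theorem 4.1 applies.

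In case (a), $\prod_jD_j=d$. The inequality of arithmetic and geometric means gives
$$\prod_{j<k}\log(kD_j)\le\Big(\log k+\frac{\log d}{k-1}\Big)^{k-1}\le(2\log\log n)^{k-1}.$$
In case (b), we may take $D_j=d$, and $\log(kd)\le k\log\log n$. ∎

## 5 Approximating $\ell_1$-Independence

We now show that Theorem 4.3(a) is nearly tight. Let $A=r-s$, and let $y$ be a heavy-tailed vector. The typical value of $|Ay|$ can exceed $|A|$ by a logarithmic factor, which is the loss in [11]. The far tail of $|Ay|$, however, is governed by $|A|$ alone. More copies of $y$ let us look further into that tail.

Let $K\in[n^3,2n^3)$ be a power of two, and put $\ell=1+\ln K$. Set $y_j=\sigma_j\lfloor K/u_j\rfloor$. The $u_j$ are pairwise independent and uniform in $[K]$. The signs $\sigma_j$ are uniform, 4-wise independent, and independent of $u$. Such a vector has a seed of $O(\log n)$ bits.

**LEMMA 5.1.** *Let $|A|=1$ and $Y=|Ay|$.*

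*(a) For $1\le x\le n$, we have $\Pr[Y\ge x/2]\ge1/(50x)$.*

*(b) For $x\ge1$, we have $\Pr[Y>x+\ell]\le3/x$.*

*(c) Fix $\eta\in(0,1/2)$, and let $n$ be sufficiently large in terms of $\eta$. For $2\ell/\eta\le x\le n/2$, we have $\Pr[Y\ge x]=(1\pm C\eta)/x$.*

*Proof.* Let $a_j$ be the $\ell_1$ norm of column $j$. Put $\xi_j=a_j|y_j|$ and $\xi^*=\max_j\xi_j$. We have $\Pr[\xi_j\ge x]\le a_j/x$ for $x>0$, and $\Pr[\xi_j\ge x]\ge a_j/(x+1)-1/K$ for $x\ge1$. Write $\nu=\sum_j\Pr[\xi_j\ge x]$. For $x\ge1$, pairwise independence and inclusion–exclusion give
$$\nu-\nu^2/2\le\Pr[\xi^*\ge x]\le\nu,\qquad\frac1{x+1}-n^{-2}\le\nu\le\frac1x.\tag{5.1}$$
Also, $E\sum_j\xi_j\le\ell$ and $E\min(\xi_j,\tau)^2\le2\tau a_j$. By Chebyshev's inequality,
$$\Pr\Big[\sum_j\min(\xi_j,\tau)>\ell+w\Big]\le2\tau/w^2.\tag{5.2}$$

For (a), (5.1) gives $\Pr[\xi^*\ge x]\ge1/(8x)$. Fix $u$, and let $\theta$ be the sign vector of a column attaining $\xi^*$. Over the signs $\sigma$, the variable $\theta^TAy$ has second moment at least $(\xi^*)^2$. Its fourth moment is at most three times the square of its second moment. By the Paley–Zygmund inequality, $Y\ge|\theta^TAy|\ge\xi^*/2$ with probability at least $3/16$.

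For (b), use $Y\le\sum_j\xi_j$, the bound $\Pr[\xi^*\ge x]\le1/x$, and (5.2) with $\tau=w=x$.

For (c), take $\tau=\eta^3x$ and $w=\eta x/2$. The event in (5.2) has probability at most $8\eta/x$. The probability that two of the $\xi_j$ exceed $\tau$ is at most $\tau^{-2}\le\eta/x$. Outside these events, all the $\xi_j$ except a largest one sum to at most $\eta x$. Then $Y=\xi^*\pm\eta x$, and (5.1) finishes the proof. ∎

To estimate $|Ay|$ we use the sketch of Kane, Nelson and Woodruff [13]. For fixed $\eta>0$, it is a random linear map from which the $\ell_1$ norm of an integer vector can be estimated within a factor $1\pm\eta$ with probability $2/3$. When the dimension and entries are at most $\mathrm{poly}(m)$, the map and its value take $O(\log m)$ bits. The algorithm appears in Fig. 1.

---

**Algorithm: Tail Estimation of $|r-s|$** (parameters $b$, $h$, $x$, $\eta$)

1. Choose independent copies $y^1,\dots,y^b$ of $y$. Let $\Psi$ consist of $O(\log2b)$ independent copies of the sketch of [13] with error $\eta$.
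2. Maintain $|f|$ and $\Psi(f\mathbf 1)$. For each $g\in[b]$, maintain $\mathbf 1^Tfy^g$ and $\Psi(fy^g)$. A pair $(i,j)$ adds $y^g_j$ to coordinate $i$ of $fy^g$.
3. At the end of the stream, form
$$\Psi\big(|f|^2(r-s)y^g\big)=|f|\,\Psi(fy^g)-(\mathbf 1^Tfy^g)\,\Psi(f\mathbf 1).$$
Let $\Upsilon_g$ be the median of the resulting estimates of $|(r-s)y^g|$.
4. Return the $h$th largest $\Upsilon_g$, divided by $x$.

Figure 1: Trading Space for Accuracy in One Pass

---

**THEOREM 5.1.** *Fix $\epsilon>0$. For $m\ge n$, $1+\epsilon\le\alpha\le\log n$ and $\lambda=(\log n)/\alpha$, there is a one-pass $\alpha$-approximation of $|r-s|$ that uses $O(\lambda\log2\lambda\cdot\log m)$ bits. The implied constant depends on $\epsilon$.*

*Proof.* For fixed $\eta$, the algorithm uses $O(b\log2b\cdot\log m)$ bits. With probability at least $0.99$, every $\Upsilon_g$ is within a factor $1\pm\eta$ of $Y_g=|Ay^g|$. The case $A=0$ is then immediate, so normalize $|A|=1$ for the analysis. It remains to choose parameters with $b=O(\lambda)$.

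Suppose first that $\alpha\ge120000$. Take $\eta=1/2$, $x=\lceil12\ell/\alpha\rceil$, $b=200x$ and $h=1$. By Lemma 5.1(a,b), with probability at least $1-e^{-4}-0.06$,
$$x/2\le\max_gY_g\le10^4x+\ell.$$
Four times the returned value then lies in $[1,\ 6(10^4+\ell/x)]\subseteq[1,\alpha]$.

Otherwise $\lambda=\Theta(\log n)$. Let $\eta$ be a small constant multiple of $\min(\epsilon,1)$. Take $x=\lceil4\ell/\eta\rceil$, $h=\lceil\eta^{-3}\rceil$ and $b=hx$. By Lemma 5.1(c), there is an absolute constant $C_2$ such that:

- the expected number of $Y_g$ that are at least $(1+C_2\eta)x$ is at most $(1-\eta)h$;
- the expected number of $Y_g$ that are at least $(1-C_2\eta)x$ is at least $(1+\eta)h$.

Both counts have variance $O(h)$. By Chebyshev's inequality, the $h$th largest $Y_g$ is $(1\pm C_2\eta)x$ with probability $1-O(\eta)$. The returned value is therefore $1\pm O(\eta)$, and rescaling gives a $(1+\epsilon)$-approximation. ∎

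## 6 Conclusions and Open Problems

Among one-pass algorithms with $O(\log m)$ bits, the factor $O(\log n)$ of Indyk and McGregor cannot be improved. Improving it by a factor $\lambda$ multiplies the space by $\lambda$, up to a factor $O(\log2\lambda)$ in each direction.

Three questions remain. The first is to close this gap. The second is whether additional passes remove the logarithmic cost, since Lemma 3.1 uses the single pass in an essential way. The third concerns other matrix norms. Apart from polynomial error terms, Section 3 uses little about $\ell_1$, so it may also apply to norms such as the cascaded norms introduced in [8].
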